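# Bayesian Averaging of Tree Augmented Naive Bayes Models with Randomly Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a decomposable prior, the Bayesian average of all Tree Augmented Naive Bayes (TAN) models on $n$ attributes is a determinant, provided that every attribute is observed. Summing over completions extends this in polynomial time to only $O(\log n)$ missing values. We go further when values are missing completely at random and the alphabet size, the number of classes and the pairwise dependence ratios are bounded. For all but a vanishing fraction of missingness patterns, we approximate the average to any relative error in randomized polynomial time when $o(\sqrt{n\log n})$ values are missing in expectation. If every attribute has expected degree at most $\Delta$ in the tree, this number rises to order $n/(\Delta\log n)$. Both bounds are nearly optimal: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, classification is intractable with $n^{1/2+\zeta}$ missing values, and with a constant times $n/\Delta$ for large $\Delta$. Under a lower bound on the counts, the algorithm also handles sparsely missing cells in the training data.

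## 1. Introduction

TAN classifiers (Friedman, Geiger, & Goldszmidt, 1997) add a tree of dependencies among the attributes to Naive Bayes. Building on Meila and Jaakkola (2000), Cerquides and López de Mántaras (2003) showed that the tree need not be selected. Decomposable distributions over TANs are conjugate, and their average over all structures and parameters is one determinant.

Later work extended this approach to conditioned forests (Ziebart, Dey, & Bagnell, 2007) and to other posterior quantities (Schwaller, Robin, & Stumpf, 2015), and gave sample complexity guarantees (Bhattacharyya et al., 2024). The determinant can also be approximated faster (Liu, Peng, & Yang, 2025; Li & Yang, 2026).

These averages need complete observations. The restriction matters in practice, since eight of the sixteen benchmarks of Cerquides and López de Mántaras contain missing values. A single TAN sums out missing attributes in linear time, but the average loses this ability. Selvam, Zhang and Van den Broeck (2023) gave evidence that exact marginalization in mixtures of all trees is NP-hard, and proposed sampling estimators that they evaluated empirically. The only general polynomial-time guarantee we know comes from enumerating completions, and it stops at $O(\log n)$ missing values.

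In this paper we determine how far that limit can be moved for approximate averaging. Our results assume bounded alphabets, a bounded number of classes, bounded dependence ratios and values missing completely at random. In terms of the expected number of missing values, they are as follows.

| Distribution over trees | Polynomial time with probability $1-o(1)$ | Intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
|---|---|---|
| Any decomposable one | $o(\sqrt{n\log n})$ | $n^{1/2+\zeta}$, for fixed $0<\zeta<1/2$ |
| Expected degrees at most $\Delta$ | a small constant times $n/(\Delta\log n)$ | a large constant times $n/\Delta$, for large $\Delta$ |

Under the randomized Gap Exponential Time Hypothesis, the order $\sqrt{n\log n}$ is exact. The observation may be chosen adversarially and need not come from a TAN.

Missing attributes interact globally, because the value of one changes the distribution of the whole tree. The main step of our proof shows that the total interaction across any split of the missing attributes is the same, up to a constant factor, for all completions. One arbitrary completion therefore reveals a decomposition into nearly independent blocks.

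Section 2 reviews the averaged classifier. Section 3 develops the algorithm, Section 4 states the lower bounds, and Section 5 concludes. The appendices contain the proofs.

## 2. Averaged Tree Augmented Naive Bayes

### 2.1 Formalization and Notation

The attributes are $V=\{1,\dots,n\}$, each with at most $r$ values, and $C$ is the class. A TAN model consists of a rooted spanning tree on $V$, a class distribution, and a table for each attribute given the class and its tree parent.

Let $\mathcal E$ be the edge set of a connected graph on $V$. For $e\in\mathcal E$, let $b_e\in\mathbb R^{n-1}$ be its signed incidence vector with coordinate $n$ deleted. For positive weights $w$, put
$$Q(w)=\sum_{e\in\mathcal E}w_eb_eb_e^{\top}.$$
By the matrix tree theorem, the determinant $|Q(w)|$ is the sum of $\prod_{e\in T}w_e$ over spanning trees $T$. Products of weight vectors are entrywise. All inputs are rational, and $L$ denotes the input length.

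### 2.2 Decomposable Distributions over TANs

A decomposable distribution $\xi$ gives the tree $T$ probability $\prod_{e\in T}\beta_e/|Q(\beta)|$, where $\mathcal E=\{e:\beta_e>0\}$. Given the tree, the class distribution and the rows of the tables are independent Dirichlet vectors. Their hyperparameters are positive numbers $N'_{u,v,C}(i,j,c)$ and their marginals $N'_{u,C}(i,c)$ and $N'_C(c)$. These marginals must agree across pairs, and their total is $N'$. Define
$$\pi(c)=\frac{N'_C(c)}{N'},\qquad q^c_v(i)=\frac{N'_{v,C}(i,c)}{N'_C(c)},\qquad h^c_{uv}(i,j)=\frac{N'_{u,v,C}(i,j,c)/N'_C(c)}{q^c_u(i)\,q^c_v(j)},$$
and write $h^c(x)$ for the vector with entries $h^c_{uv}(x_u,x_v)$.

**Theorem 1 (Cerquides & López de Mántaras, 2003).** *For a complete observation $x$ and a class $c$,*
$$P(x,c\mid\xi)=\pi(c)\prod_{v\in V}q^c_v(x_v)\;\frac{|Q(\beta h^c(x))|}{|Q(\beta)|}.\tag{1}$$
*The posterior given $(x,c)$ is decomposable. Its edge weights are $\beta h^c(x)$, and its Dirichlet hyperparameters are obtained by adding the counts of $(x,c)$.*

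We have rescaled the original edge factors by a constant common to all edges.

### 2.3 Missing Values

Let $H\subseteq V$ be the set of missing attributes and let $O=V\setminus H$. The Bayesian prediction is proportional to $P(x_O,c\mid\xi)$, the sum of (1) over $x_H$. We say that values are *missing completely at random at rate $p$* if, once $\xi$ and the complete observation are fixed, each attribute enters $H$ independently with probability $p$.

Two parameters of $\xi$ govern our results.

The **dependence ratio** is at most $\rho$ if $h^c_{uv}(i,j)\le\rho\,h^c_{uv}(i',j')$ for all $uv\in\mathcal E$, all classes and all values. Since $h^c_{uv}$ has mean one under $q^c_uq^c_v$, its entries then lie in $[1/\rho,\rho]$. For example, if the smoothed conditional frequencies $N'_{u,v,C}/N'_{u,C}$ are all at least $\alpha$, then $\rho=\alpha^{-2}$ works. This places no restriction on the sizes of the weights $\beta$, which may differ exponentially. We always take $\rho>1$ rational.

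The **expected degree** $d_v$ is the mean degree of $v$ in a tree drawn from $\xi$. We write $\Delta=\max_vd_v$. In every case $\sum_vd_v=2(n-1)$.

## 3. Development of the Averaged Classifier for Incomplete Data

We first isolate the sum to be computed and measure the interaction between its variables. We then give the algorithm and apply it to classification and to learning.

### 3.1 Tree Sums

Suppose that each $v\in H$ has a variable $x_v$ with at most $r$ values and positive weights $q_v(x_v)$. Suppose also that each edge $uv\in\mathcal E$ has a positive weight $w_{uv}(x)$ that depends only on the variables in $\{u,v\}\cap H$. The associated *tree sum* is
$$Z=\sum_x\prod_{v\in H}q_v(x_v)\,|Q(w(x))|.\tag{2}$$
We call $x$ a *completion*, and let $\mu$ be the distribution on completions proportional to the summands. The sum has *spread* at most $\rho$ if $w_e(x)\le\rho\,w_e(x')$ for all $e,x,x'$. We use the constants
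$$\tau=\frac1{8\rho^4(\rho^2-1)},\qquad\gamma=\frac{\tau}{8\rho^2},\qquad\Lambda=\frac{3\rho^2}{\gamma}=192\rho^8(\rho^2-1).$$

### 3.2 Interaction Between Attributes

The transfer current matrix of $w$ (Burton & Pemantle, 1993) has entries
$$Y_{ef}=\sqrt{w_ew_f}\;b_e^\top Q(w)^{-1}b_f.$$
For distinct attributes $u,v$, define
$$J_w(u,v)=Y_{uv,uv}+\sum_{e\ni u}\sum_{f\ni v}Y_{ef}^2,$$
where the first term is zero if $uv\notin\mathcal E$. The first term is the probability that $u$ and $v$ are adjacent in the tree. The second measures how much their edges compete. For disjoint sets, put $J_w(A,B)=\sum_{u\in A,v\in B}J_w(u,v)$.

The following lemma is the key to the development.

**Lemma 2.** *Let $A,B\subseteq V$ be disjoint. Suppose that $w'_e/w_e\in[1/\rho,\rho]$ for every edge, and that $w'_e=w_e$ whenever $e$ has no endpoint in $A\cup B$. Then*
$$J_{w'}(A,B)\le4\rho^2J_w(A,B).$$

The factor does not depend on how many weights change. The proof is in Appendix B.1.

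### 3.3 Blocks and the Core

The algorithm groups the missing attributes into small blocks, each of which interacts weakly with all the other missing attributes. Attributes that fit in no block form the *core* and are enumerated. Isolating rare dense regions in blocks is an idea used for sparse random graphs by Mossel and Sly (2009).

**Algorithm 1.** The input is a tree sum of spread at most $\rho$, an integer $s\ge1$, and $\varepsilon,\delta\in(0,1)$.

1. Choose any completion $x^0$. For $B\subseteq H$, write $\partial B=J_{w(x^0)}(B,H\setminus B)$.
2. For each $v\in H$, minimize $\partial B+\tau|B|/(2s)$ over $v\in B\subseteq H$. Keep a minimizer if the minimum is at most $\tau$.
3. Let the core $U$ be the part of $H$ not covered by the kept sets. Shrink the kept sets to a partition of $H\setminus U$ into blocks with $\partial B\le\tau$.
4. For each value of $x_U$, estimate the sum over the remaining variables by block Gibbs sampling. Return the total.

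Given weights $w^*$, call $v\in H$ *trapped* if every set $B$ with $v\in B\subseteq H$ and $|B|\le s$ satisfies $J_{w^*}(B,H\setminus B)>\gamma$.

**Proposition 3.** *Algorithm 1 can be implemented to return a value in $(1\pm\varepsilon)Z$ with probability at least $1-\delta$, in time*
$$r^{|U|+6s}\,\mathrm{poly}\bigl(L,s,1/\varepsilon,\log(1/\delta)\bigr).\tag{3}$$
*For every completion $x^*$, all members of $U$ are trapped for $w^*=w(x^*)$.*

The last assertion lets us analyze the algorithm at the true values of the missing attributes. The algorithm does not know these values, but the weights they define do not depend on $H$.

**Lemma 4.** *Fix $w^*$ and numbers $d_v$ with $\sum_{u\ne v}J_{w^*}(u,v)\le3\rho^2d_v$. If attributes enter $H$ independently, each with probability at most $p$, then the expected number of trapped attributes is at most*
$$3\Lambda p^2\sum_{v:\;d_v>1/(2\Lambda ps)}d_v\;+\;n2^{-s}.\tag{4}$$

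The proofs are in Appendices B.2 and B.3.

### 3.4 Calculating Probabilities with Missing Values

**Theorem 5.** *Let $\xi$ be any decomposable distribution with dependence ratio at most $\rho$ and expected degrees $d_v$. Let $x^*$ be any complete observation and $c$ any class.*

*For every missing set $H$, Algorithm 1 approximates $P(x^*_O,c\mid\xi)$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in the time (3). If values are missing completely at random at rate $p$, then $\mathbb E|U|$ is at most (4).*

*Proof.* By (1), the probability is a known factor times a tree sum with $w(x)=\beta h^c(x^*_O,x)$, which has spread at most $\rho$. Take $w^*=\beta h^c(x^*)$. Its entries are within a factor $\rho$ of those of $\beta$. Equations (6) and (7) of Appendix A then give
$$\sum_{u\ne v}J_{w^*}(u,v)\le3\rho^2d_v.$$
Now apply Proposition 3 and Lemma 4. ∎

When $H$ is empty, the algorithm evaluates (1) exactly. The accuracy guarantee holds for every pattern, and only the running time depends on the pattern.

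**Corollary 6.** *Fix $r$, $\rho$ and the number of classes, and take $s=\lceil2\log_2n\rceil$. The class probabilities of the Bayesian average can be approximated within a factor $1\pm\varepsilon$, with confidence $1-\delta$, in time $\mathrm{poly}(L,1/\varepsilon,\log(1/\delta))$ in each of these cases:*

1. *with probability $1-o(1)$ over $H$, if values are missing completely at random and $np=o(\sqrt{n\log n})$;*
2. *with probability $1-O(1/n)$ over $H$, if values are missing completely at random and $p\le1/(2\Lambda\Delta s)$;*
3. *for every $H$, if the dependencies are weak enough that $\Lambda\Delta\le1$.*

*Proof.* The factor $r^{6s}$ is polynomial in $n$. In the first case, $\mathbb E|U|\le6\Lambda np^2+1/n=o(\log n)$, so $|U|\le\log n$ with probability $1-o(1)$. In the second, the sum in (4) is empty and $\mathbb E|U|\le1/n$. In the third, every singleton has interaction at most $3\rho^2\Delta\le\gamma$ with the rest of $H$, so nothing is trapped. Run the algorithm for each class with accuracy $\varepsilon/3$, dividing $\delta$ among the classes, and normalize. ∎

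Small $\Delta$ is typical when the data are generated from a prior with $\beta\equiv1$. By Prüfer's bijection, $\deg_T(v)-1$ is then binomial with parameters $n-2$ and $1/n$. Jensen's inequality gives $\mathbb E\,2^{d_v}\le\mathbb E\,2^{\deg_T(v)}\le2e$ for the posterior expected degree. Hence, at any sample size, $\Delta\le2\log_2n$ with probability at least $1-2e/n$. For such posteriors with bounded $\rho$, the second case allows order $n/\log^2n$ missing values.

### 3.5 Learning with Missing Values

With incomplete training data, the posterior is a mixture of exponentially many decomposable distributions. Its predictions are still tree sums.

**Theorem 7.** *Fix $r$, the number of classes and $\alpha,\zeta\in(0,1)$, and put $t=\lceil1/\zeta\rceil$. Take a decomposable prior, a labelled dataset $D$ of $N$ rows and a new observation. Suppose that the posterior given the complete $D$ has expected degrees at most $\Delta$, and that its hyperparameters satisfy*
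$$N^*_{u,v,C}(i,j,c)\ge\max\{4t,\ \alpha N^*_C(c)\}\qquad\text{for all }uv\in\mathcal E\text{ and all }i,j,c.$$
*Erase each of the $(N+1)n$ attribute cells independently with probability $p/(N+1)$, where $p\le n^{-\zeta}$.*

*If $np=o(\sqrt{n\log n})$ or $p\Delta\log n=o(1)$, then with probability $1-o(1)$ the class probabilities given all remaining cells can be approximated in polynomial time, in the sense of Corollary 6.*

Here $np$ is the expected total number of erased cells. The proof is in Appendix B.4.

## 4. Limits of Tractability

Our lower bounds use *Gap-Max-Cut*. The input is a graph $\Gamma$ with $m$ vertices and degrees at most $d_0$, together with an integer $k$. The task is to distinguish $\mathrm{maxcut}(\Gamma)\ge k+\eta m$ from $\mathrm{maxcut}(\Gamma)\le k-\eta m$. This is NP-hard for some constants $d_0$ and $\eta>0$ (Papadimitriou & Yannakakis, 1991; Arora et al., 1998).

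**Theorem 8.** *There are constants $p_0,K>0$ with the following property. Given a Gap-Max-Cut instance, a rational $p\le p_0$ and $n\ge Km/p^2$, one can construct a decomposable distribution and an observation in time polynomial in $n$ and the input length. The distribution has $n$ binary attributes, two classes, dependence ratio at most 2 and $\Delta\le K/p$.*

*If values are missing completely at random at rate $p$, then with probability at least 0.99 the probability of class 1 is at least 0.99 on positive instances and at most 0.01 on negative ones.*

The proof is in Appendix B.5. Say that an algorithm *classifies* if it computes the class probabilities within $1/3$ with probability at least $2/3$, taken over its coins and the pattern.

**Corollary 9.** *Consider binary attributes, two classes and $\rho=2$. Let $p=p(n)\le p_0$ be rational and computable in polynomial time.*

1. *If $np\ge n^{1/2+\zeta}$ for a fixed $\zeta>0$, no polynomial-time algorithm classifies unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when $\Delta\le K/p$, and in particular for constant $p$ and constant $\Delta=K/p$.*
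2. *If $np=\omega(\sqrt{n\log n})$, a polynomial-time classifier would solve Gap-Max-Cut in randomized time $2^{o(m)}$.*

*Proof.* Choose the least $n$ with $np(n)^2\ge Km$, apply Theorem 8 and draw the pattern. In the first case $n$ is polynomial in $m$, and in the second $\log n=o(m)$. The answer is correct with probability at least $2/3-0.01$, which repetition amplifies. ∎

The second conclusion contradicts the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017).

Neither the randomness of the pattern nor the bound on $\rho$ can simply be dropped. For the former, take $p=p_0$ in the construction and add polynomially many observed padding attributes. This makes $n^\zeta$ adversarially placed missing values hard, with bounded $\rho$ and $\Delta$. For the latter we prove the following in Appendix B.6.

**Proposition 10.** *Fix $\zeta\in(0,1)$ and let $\rho$ be unbounded. Approximating $P(x_O,c\mid\xi)$ within a factor 2, with overall success probability $2/3$, is NP-hard under randomized reductions. This holds even when values are missing completely at random with $np\le n^\zeta$.*

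## 5. Conclusions and Future Work

With bounded alphabets, classes and dependence ratios, the TAN average remains tractable with polynomially many randomly missing values. It tolerates nearly linearly many when the expected degrees are small. The computation is approximate and its constants are large, and we have not evaluated it empirically.

A factor $\log n$ separates our upper and lower bounds for bounded degrees, so we do not know whether a small constant missing rate is always tractable there. It would also be useful to tolerate many more missing training cells when the data are generated by a TAN.

## Appendix A. Preliminaries

### A.1 Transfer Currents

The definition of $Y$ gives $Y=Y^\top=Y^2$. Hence $\sum_fY_{ef}^2=Y_{ee}$, and every principal submatrix of $Y$ has its eigenvalues in $[0,1]$. Put $\theta_e=\ln w_e$ and $\Phi=\ln|Q(w)|$. Differentiating the determinant gives
$$\frac{\partial\Phi}{\partial\theta_e}=Y_{ee},\qquad\frac{\partial^2\Phi}{\partial\theta_e\partial\theta_f}=\mathbf 1_{e=f}Y_{ee}-Y_{ef}^2.\tag{5}$$
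By the matrix tree theorem, the first identity says that $Y_{ee}$ is the probability that the random tree contains $e$.

If $w'_e/w_e\in[1/\rho,\rho]$ for all $e$, then $Q(w')\succeq Q(w)/\rho$, and so
$$Y'_{ee}\le\rho^2Y_{ee}.\tag{6}$$
Since each edge has two endpoints,
$$\sum_{u\ne v}J_w(u,v)\le\sum_{e\ni v}Y_{ee}+2\sum_{e\ni v}\sum_fY_{ef}^2=3\sum_{e\ni v}Y_{ee}.\tag{7}$$

### A.2 Tilting a Distribution

If $\mu_1\propto\mu_0e^g$ and $\max g-\min g\le\omega$, then the total variation distance between $\mu_0$ and $\mu_1$ is at most $\omega/4$. To see this, let $\mu_a\propto\mu_0e^{ag}$. For any event $A$,
$$\Bigl|\frac{d}{da}\mu_a(A)\Bigr|=|\mathrm{Cov}_{\mu_a}(\mathbf 1_A,g)|\le\frac12\cdot\frac\omega2.$$

### A.3 Path Coupling

Consider a Markov chain on a product of $m$ finite sets. Suppose that any two states at Hamming distance one have a one-step coupling with expected distance at most $1-\eta$. Then, from any start, the total variation distance to stationarity after $t$ steps is at most $m(1-\eta)^t$ (Bubley & Dyer, 1997).

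## Appendix B. Detailed Development

### B.1 Proof of Lemma 2

Let $E_1$ be the edges that meet $A$, and $E_2$ the edges that meet $B$ but not $A$. Let $E_0\subseteq E_1$ be the edges that join $A$ to $B$. Put
$$a_0=\sum_{e\in E_0}Y_{ee},\qquad a_1=\sum_{e\in E_1,\,f\in E_2}Y_{ef}^2.$$
By definition,
$$J_w(A,B)=a_0+\sum_{e,f}|e\cap A|\,|f\cap B|\,Y_{ef}^2.$$
The terms with $f\in E_2$ total between $a_1$ and $4a_1$. Those with $f\in E_0$ total at most $2a_0$, and all others vanish. Therefore
$$a_0+a_1\le J_w(A,B)\le4(a_0+a_1).$$
The same holds for $w'$, whose quantities we mark with primes. Equation (6) gives $a'_0\le\rho^2a_0$, so it remains to prove $a'_1\le\rho^2a_1$.

Let $F=E_1\cup E_2$, and let $G,G'$ be the submatrices of $Y,Y'$ on $F\times F$. Let $S$ be the diagonal matrix with entries $\sqrt{w'_e/w_e}$ for $e\in F$. We start from
$$Q(w)^{-1}-Q(w')^{-1}=Q(w)^{-1}\Bigl(\sum_{g\in F}(w'_g-w_g)b_gb_g^\top\Bigr)Q(w')^{-1}.$$
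Multiplying by $\sqrt{w_e}\,b_e^\top$ on the left and by $\sqrt{w'_f}\,b_f$ on the right gives
$$GS-S^{-1}G'=G(S-S^{-1})G'.$$
With $R=S-(S-S^{-1})G'$, this reads $GR=S^{-1}G'$. Its transpose is $R^\top G=G'S^{-1}$.

Let $\Pi$ be the coordinate projection onto $E_1$. It commutes with $S$, so
$$R^\top(G\Pi-\Pi G)R=G'S^{-1}\Pi R-R^\top\Pi S^{-1}G'=G'\Pi-\Pi G'.\tag{8}$$
In the last step, the two terms $G'\Pi(I-S^{-2})G'$ cancel.

Next, write
$$R=\tfrac12(S+S^{-1})+\tfrac12(S-S^{-1})(I-2G').$$
Since $\|I-2G'\|\le1$ in operator norm,
$$\|R\|\le\tfrac12(\rho^{1/2}+\rho^{-1/2})+\tfrac12(\rho^{1/2}-\rho^{-1/2})=\rho^{1/2}.$$
The squared Frobenius norms of the two commutators in (8) are $2a_1$ and $2a'_1$. Hence $a'_1\le\|R\|^4a_1\le\rho^2a_1$. ∎

### B.2 Proof of Proposition 3

#### B.2.1 Finding the blocks

Step 2 is a minimum cut computation. Take $v$ as the source, give each pair in $H$ the capacity $J_{w(x^0)}$, and join every attribute of $H$ to a new sink with capacity $\tau/(2s)$. This Lagrangian device is due to Hayrapetyan et al. (2005). Every kept set has $\partial B\le\tau$ and $|B|\le2s$.

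Suppose that $v$ is not trapped for $w(x^*)$. It then lies in a set $B$ with $|B|\le s$ and $J_{w(x^*)}(B,H\setminus B)\le\gamma$. Lemma 2 gives $\partial B\le4\rho^2\gamma=\tau/2$. The minimum in step 2 is thus at most $\tau$, and $v\notin U$.

Step 3 uses uncrossing, as in Lokshtanov and Marx (2013). Every cut function satisfies
$$\partial(A\setminus B)+\partial(B\setminus A)\le\partial A+\partial B.$$
If two kept sets intersect, one of the two differences therefore has cut value at most $\tau$. Replace the corresponding set by that difference, discarding it if empty. The union is unchanged and the total size decreases. After at most $n^2$ replacements we have the partition.

#### B.2.2 Sampling

Fix $x_U$ and the values of any subcollection of the blocks, leaving $m$ blocks free. The Gibbs sampler picks a free block uniformly and redraws it from its conditional distribution under $\mu$. One step needs at most $r^{2s}$ determinants. We verify a Dobrushin-type contraction condition.

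Let $x,x'$ differ only on the block $B$, and let $B'$ be another free block. Write $x[z]$ for $x$ with $B'$ set to $z$, and define
$$g(z)=\ln|Q(w(x'[z]))|-\ln|Q(w(x[z]))|.$$
The two conditional distributions of $B'$ differ by the tilt $e^{g}$.

To bound $g(z)-g(z')$, let $\theta(a,b)$ on $[0,1]^2$ be the bilinear interpolation of the log weights at $x[z]$, $x'[z]$, $x[z']$ and $x'[z']$. Here $a$ moves from $x$ to $x'$, and $b$ moves from $z$ to $z'$. With $\ell=\ln\rho$:

- $|\partial_a\theta_e|\le\ell$, and it vanishes unless $e$ meets $B$;
- $|\partial_b\theta_e|\le\ell$, and it vanishes unless $e$ meets $B'$;
- $|\partial_a\partial_b\theta_e|\le2\ell$, and it vanishes unless $e$ joins $B$ to $B'$.

By (5) and the inequality $1+\ell\le\rho$,
$$|\partial_a\partial_b\Phi|\le(2\ell+\ell^2)J_{e^\theta}(B,B')\le(\rho^2-1)J_{e^\theta}(B,B').$$
The weights $e^\theta$ are within a factor $\rho$ of $w(x)$, and they equal $w(x)$ on edges that miss $B\cup B'$. Applying Lemma 2 and integrating over the square gives
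$$|g(z)-g(z')|\le4\rho^2(\rho^2-1)J_{w(x)}(B,B').$$

By A.2, the total variation distances between the conditional distributions, summed over all free $B'\ne B$, are at most
$$\rho^2(\rho^2-1)J_{w(x)}(B,H\setminus B)\le4\rho^4(\rho^2-1)\,\partial B\le\tfrac12.$$
The first inequality here is a second use of Lemma 2.

Now update the same block in both copies, with an optimal coupling. Choosing $B$ removes the disagreement, so the expected distance is at most $1-1/m+1/(2m)$. By A.3, after $2n\ln(n/\epsilon')$ steps the sample is within total variation distance $\epsilon'$ of its target.

#### B.2.3 Counting

We use self-reducibility (Jerrum, Valiant, & Vazirani, 1986). Fix $x_U$ and process the blocks in turn. Conditional on the values already chosen, estimate the probability of each value of the next block by its sample frequency, to additive error $\varepsilon/(8nr^{2s})$. Then fix the block at its most frequent value.

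That value has frequency at least $r^{-2s}$, so its true probability is within a factor $1\pm\varepsilon/(8n)$ of its frequency. When all blocks are fixed, divide the summand of (2) at the resulting completion by the product of the chosen frequencies. This estimates the sum for the given $x_U$ within a factor $1\pm\varepsilon$.

Allow failure probability $\delta r^{-|U|}$ for each $x_U$, and run the chains until their bias is at most half the additive error. By Hoeffding's inequality, $r^{4s}\,\mathrm{poly}(L,s,1/\varepsilon,\log(1/\delta))$ independent samples suffice. Summing over $x_U$ proves the accuracy claim and the time bound (3). ∎

### B.3 Proof of Lemma 4

Put $\tilde J=J_{w^*}/\gamma$, with $\tilde J(v,v)=0$. Its row sums are at most $a_v=\Lambda d_v$. Call $v$ *heavy* if $a_v>1/(2ps)$ and *light* otherwise. Let $A$ be the sum of $a_v$ over heavy $v$.

For a sequence $v_1,v_2,\dots$ of distinct attributes, write $B_i=\{v_1,\dots,v_i\}$. Stop the sequence at the first $j\ge2$ for which $B_j$ contains a heavy attribute or $j=s+1$. The set of stopped sequences does not depend on $H$.

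From a trapped $v_1$, grow a random sequence by choosing $v_i\in H\setminus B_{i-1}$ with probability proportional to $\tilde J(B_{i-1},v_i)$. Until the sequence stops, every normalizing constant exceeds one, because $v_1$ is trapped. The probabilities of the outcomes sum to one, so the number of trapped attributes is at most
$$\sum_{\text{stopped }(v_1,\dots,v_j)}\mathbf 1[B_j\subseteq H]\prod_{i=2}^j\tilde J(B_{i-1},v_i).$$
Each indicator has expectation at most $p^j$. There are three kinds of sequence.

*The first attribute is heavy.* Then $j=2$, and the total contribution is at most $p^2A$.

*Only the last attribute is heavy.* Expanding the product gives $(j-1)!$ terms. Each is a product over the edges of a tree on $\{1,\dots,j\}$ in which $j$ is a leaf. Root this tree at $j$ and sum out the attributes from the leaves towards the root, dropping the requirement that they be distinct. Each edge contributes at most the row sum of its endpoint nearer the root. This is $a_{v_j}$ for one edge and at most $1/(2ps)$ for the other $j-2$. Since $(j-1)!\le s^{j-2}$, the sequences of length $j$ contribute at most
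$$p^j\,(j-1)!\,A\,(2ps)^{-(j-2)}\le p^2A\,2^{-(j-2)}.$$
The sum over $j\ge2$ is at most $2p^2A$.

*All attributes are light.* Then $j=s+1$. Summing over $v_{s+1},\dots,v_1$ in this order gives at most $np^{s+1}s!\,(2ps)^{-s}\le n2^{-s}$.

The three contributions total at most $3p^2A+n2^{-s}$, which is (4). ∎

### B.4 Proof of Theorem 7

Label the new observation $x^*$ with a class $c$ and append it to $D$. Apply Theorem 1 one row at a time. The determinants telescope, so any completed table has probability
$$\prod_l\pi_l\;\prod_v\Bigl(\prod_lq_{v,l}\Bigr)\;\frac{|Q(\beta W)|}{|Q(\beta)|},\qquad W_{uv}=\prod_lh_{uv,l}.$$
The subscript $l$ denotes evaluation at row $l$, with the hyperparameters obtained from the earlier rows.

Given the labels, the factor for $v$ depends only on column $v$, and $W_{uv}$ depends only on columns $u$ and $v$. Summing over the erased cells therefore gives a known factor times a tree sum. Its set $H$ consists of the columns with an erased cell, and $x_v$ lists the erased cells of column $v$.

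A column has more than $t$ erased cells with probability at most $p^{t+1}$. Except with probability $np^{t+1}\le n^{-\zeta}$, no column does, and then each variable has at most $r^t$ values.

On this event we bound the spread. The factor $W_{uv}$ is a ratio of rising factorials of counts, so it does not depend on the order of the rows. Put last the at most $2t$ training rows with an erased cell in column $u$ or $v$, followed by the new observation. The earlier rows contribute a constant.

At each of the last rows, every pair hyperparameter is at least $N^*_{u,v,C}-2t\ge\alpha N^*_C/2$, and its class total is at most $N^*_C$. The corresponding factor $h_{uv,l}$ thus lies in $[\alpha/2,2/\alpha]$. The spread is at most $(2/\alpha)^{4t+2}$, and we take $\rho$ to be this constant rounded up.

The weights $w^*$ of the true table are $\beta^*h^c(x^*)$, computed from the posterior given $D$. They do not depend on the erasures. Since $h^c\in[\alpha,1/\alpha]$, equations (6) and (7) give the row sum hypothesis of Lemma 4. Columns enter $H$ independently with probability at most $p$. With $s=\lceil2\log_2n\rceil$, either assumption on $p$ makes (4) equal to $o(\log n)$. Markov's inequality and Proposition 3, applied to each class, finish the proof. ∎

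### B.5 Proof of Theorem 8

#### B.5.1 The construction

Let $\nu_0$ be a large constant. Let $M$ be the least even integer with $M\ge\nu_0/p$, and put $\nu=pM$. All attributes take the values $\pm1$.

Each vertex of $\Gamma$ gets $M$ attributes, called its *copies*. Write $u\sim v$ if $u$ and $v$ are copies of adjacent vertices. Each such pair gets two *check* attributes $y$, with signs $\sigma_y=+1$ and $\sigma_y=-1$. This uses $O(m/p^2)$ attributes, and we add padding attributes to reach $n$.

The observation $x^*$ equals $+1$ on exactly half of the copies of each vertex, and on all checks and padding attributes.

Join the copies and padding attributes in one path, with weight $\beta=(30n)^n$ on each edge. Join each check to its two copies with weight 1. All other weights are zero. Every degree is at most $2+2d_0M=O(1/p)$.

We specify the Dirichlet hyperparameters through $\pi$, $q$ and $h$.

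- In class 1, all marginals are uniform. If $y$ is a check and $u$ is one of its two copies, then $h_{yu}=1+\sigma_yx_yx_u/3$. All other pairs have $h=1$.
- In class 2, every pair has $h=1$. A check $y$ of the pair $u,v$ equals $+1$ with probability $\frac12\bigl(1+\sigma_y(x^*_u+x^*_v)/6\bigr)$. All other marginals are uniform.

The marginals are consistent and the dependence ratio is at most 2. Put $\kappa=\frac14\ln\frac98$. Choose $\pi(2)/\pi(1)$ to be a power of two whose natural logarithm is within 1 of $2\kappa\nu^2(2k-|E(\Gamma)|)$.

#### B.5.2 The likelihood ratio

Trees that omit a path edge have total probability at most $30^{-n}$, and every tree gives the observation probability at least $3^{-n}$ in class 1. Conditioning on the whole path being present therefore changes the class 1 likelihood by less than a factor 2. It does not change the class 2 likelihood.

Under this conditioning, each check is a leaf, attached independently and uniformly to one of its two copies. In class 1 the copies are independent and uniform. Given the copies, a check equals $+1$ with probability $\frac12(1+\sigma_y(x_u+x_v)/6)$. With $\kappa'=\frac14\ln2$,
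$$\ln\bigl(1+\sigma_y(x_u+x_v)/6\bigr)=-\kappa(1+x_ux_v)+\kappa'\sigma_y(x_u+x_v).$$
Let $\Psi(x)$ be the sum of these expressions over the observed checks. The conditioned likelihood ratio of class 1 to class 2 is
$$\mathcal R=\mathbb E_x\,e^{\Psi(x)-\Psi(x^*)},$$
where $x$ is uniform on the missing copies and equals $x^*$ elsewhere.

#### B.5.3 Recovering the cut

Let $o_v$ indicate that the copy $v$ is observed. Let $o^+_{uv}$ and $o^-_{uv}$ indicate that the two checks of $u,v$ are observed, and put $n_{uv}=o^+_{uv}+o^-_{uv}$. Up to a term that does not depend on $x$,
$$\Psi(x)=\sum_{u\text{ missing}}f_ux_u-\kappa\sum_{\substack{\{u,v\}:\,u\sim v\\\text{both missing}}}n_{uv}x_ux_v,$$
where
$$f_u=\sum_{v\sim u}\bigl(\kappa'(o^+_{uv}-o^-_{uv})-\kappa\,n_{uv}o_vx^*_v\bigr).$$

The variable $f_u$ is independent of $o_u$. It has mean zero, because $x^*$ is balanced on the copies of each vertex. It is a sum of at most $d_0M$ independent bounded terms, each of which takes a fixed value except with probability at most $3p$. Hence $\mathbb E|f_u|=O(\sqrt\nu)$, and
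$$\mathbb E\sum_{u\text{ missing}}|f_u|=O(m\nu^{3/2}),\qquad\mathbb E\sum_{\text{both missing}}(2-n_{uv})=O(mp\nu^2).$$

For a vertex $i$ of $\Gamma$, let $k_i$ be the number of its missing copies. Let $X_i$ and $X_i^*$ be the sums of $x$ and $x^*$ over those copies. Both $k_i-\nu$ and $X_i^*$ have mean zero and variance at most $\nu$. For $i\ne j$, independence gives
$$\mathbb E|X^*_iX^*_j|\le\nu,\qquad\mathbb E|k_ik_j-\nu^2|\le2\nu^{3/2}.$$

It follows that $\Psi(x)-\Psi(x^*)$ differs from $-2\kappa\sum_{ij\in E(\Gamma)}X_iX_j$ by an error whose maximum over $x$ has expectation $O(m\nu^{3/2}+mp\nu^2)$. This quadratic expression is linear in each $X_i$, so it is maximized with $X_i=\pm k_i$. Moreover, $\ln\mathcal R$ is within $\ln2\cdot\sum_ik_i$ of $\max_x(\Psi(x)-\Psi(x^*))$. Therefore
$$\ln\mathcal R=2\kappa\nu^2\bigl(2\,\mathrm{maxcut}(\Gamma)-|E(\Gamma)|\bigr)+\mathrm{err},\qquad\mathbb E|\mathrm{err}|=O(m\nu^{3/2}+mp\nu^2),$$
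with constants that depend only on $d_0$.

For $\nu_0$ large and $p_0$ small, Markov's inequality gives $|\mathrm{err}|\le\kappa\eta\nu^2m$ with probability at least 0.99. The posterior log odds of class 1 are within $|\mathrm{err}|+2$ of $4\kappa\nu^2(\mathrm{maxcut}(\Gamma)-k)$. They thus have the required sign and absolute value at least $3\kappa\eta\nu^2m-2$, which exceeds $\ln99$ for large $\nu_0$. ∎

### B.6 Proof of Proposition 10

We reduce from minimum vertex cover. Let $\Gamma$ have $m$ vertices and optimum $k$. Put
$$M=m^{\lceil4/\zeta\rceil},\qquad p=m/M,\qquad n=mM+|E(\Gamma)|,\qquad\epsilon=2^{-n^3}.$$
For large $m$ we have $np\le2m^2\le n^\zeta$. There is one class, and attributes take the values 0 and 1.

Each vertex gets $M$ copies, which are pairwise independent and equal 1 with probability $\epsilon$. Join all copies in a path with edge weight $n^n\epsilon^{-2m}$. Each edge of $\Gamma$ gets one attribute, joined with weight 1 to all copies of its two endpoints. Given such a copy, this attribute equals 1 with probability $1/2$ if the copy is 1, and with probability $\epsilon^{m+1}$ otherwise. All other pairs have $h=1$ and weight zero. The observation is 0 on the copies and 1 on the edge attributes.

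With probability at least $1-me^{-m}-1/m$, every vertex has a missing copy and no edge attribute is missing. Assume this, and condition on the tree containing the path, an event of probability at least $1-\epsilon^{2m}$.

Setting one missing copy to 1 for each vertex of an optimal cover, and all others to 0, contributes at least $\epsilon^k2^{-n}(4M)^{-|E(\Gamma)|}$. Conversely, every completion contributes at most $\epsilon^k$: either its copies equal to 1 define a cover, or some edge attribute contributes the factor $\epsilon^{m+1}$. Hence
$$\log_2P(x_O,c\mid\xi)=-n^3k+O(n^2),$$
and a factor 2 approximation determines $k$. ∎
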